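# Stable Recovery on Almost Every Support in Incoherent Dictionaries of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

In a dictionary of mutual coherence $M$, $\ell^1$ minimization stably recovers every representation with fewer than about $1/(4M)$ terms. Typical representations can be recovered with many more terms, but the known guarantees of this kind depend on the number of atoms, or on the spectrum or structure of the dictionary.

We show that coherence is enough. Take any real dictionary of $m$ unit vectors with coherence at most $M\le 1/2$, and let
$$N\le c\,\min\Big\{m,\ \frac{1}{M^2\log(1/M)}\Big\},$$
where $c$ is a (very small) absolute constant. Then all but a fraction $2e^{-\sqrt N/22}$ of the supports of size $N$ have the following property. Every coefficient vector on the support is recovered exactly by $\ell^1$ minimization from noiseless data. Under arbitrary noise of known size $\epsilon$, it is recovered with $\ell^1$ error $O(\sqrt N\,\epsilon)$ and $\ell^2$ error $O(\sqrt{1+MN}\,\epsilon)$. We assume no upper bound on $m$, no spectral condition, and no randomness of the signs.

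The sparsity range is of optimal order: in some dictionaries no method achieves this $\ell^1$ error much beyond it. The factor $\sqrt{1+MN}$ is of optimal order for $\ell^1$ minimization.

**Keywords.** Sparse representation, Incoherent Dictionary, Stability, Basis Pursuit, Random Support, Null Space Property, Tensor Powers.

## 1 Introduction

### 1.1 Sparse Representation and Coherence

Let $\mathbf\Phi$ be an $n\times m$ real matrix whose columns $\phi_1,\dots,\phi_m$, the *atoms*, have unit length. Put $\mathbf H=\mathbf\Phi^T\mathbf\Phi-\mathbf I$. Throughout, the *mutual coherence* is at most $M\in(0,1/2]$; that is, $|H(i,j)|\le M$ for all $i,j$. We write $L=\log(1/M)$.

We observe $y=\mathbf\Phi\alpha_0+z$, where $\alpha_0$ has at most $N$ nonzeros and $\|z\|_2\le\epsilon$. For a tolerance $\delta\ge\epsilon$, let $\hat\alpha$ be any solution of
$$(P_{1,\delta}):\qquad \min_\alpha\|\alpha\|_1\quad\text{subject to}\quad\|y-\mathbf\Phi\alpha\|_2\le\delta .$$
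Donoho, Elad and Temlyakov [9] proved that $\hat\alpha$ is a stable estimate of $\alpha_0$ when $N<(1+1/M)/4$. Their threshold involves one easily computed number. It holds however many atoms there are and however they are arranged.

### 1.2 Typical Supports

Section 5 of [9] argues, from experiments and from geometry, that recovery and stability should generally persist for much larger $N$. Later work confirmed this under further hypotheses. For example, Tropp [17] showed that $\ell^1$ minimization recovers a vector with random support and random signs when $M^2N\log m$ and $N\|\mathbf\Phi\|^2/m$ are both small.

Either condition can cancel the gain over [9]. If $\log m\ge 1/M$, the first confines us to $N\lesssim1/M$. So does the second if the atoms share a common component of length about $\sqrt M$, since then $\|\mathbf\Phi\|^2\gtrsim Mm$. We therefore ask: *how much sparsity does coherence by itself guarantee on a typical support?*

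### 1.3 Stability Properties

For stable recovery the answer is of order
$$\frac1{M^2\log(1/M)}. \tag{1.1}$$
Suppose that $N$ is at most a small multiple of (1.1) and a small fraction of $m$. We show that on all but a fraction $2e^{-\sqrt N/22}$ of the supports of size $N$,
$$\|\hat\alpha-\alpha_0\|_1\le200\sqrt N\,(\epsilon+\delta),\qquad \|\hat\alpha-\alpha_0\|_2\le200\sqrt{1+MN}\,(\epsilon+\delta). \tag{1.2}$$
The coefficients and the noise may be chosen by an adversary who knows the support.

In the other direction, there are dictionaries in which no decoder achieves the first bound in (1.2) on most supports once $N$ exceeds a large multiple of (1.1).

### 1.4 Support Properties

These results rest on an estimate of the interference between atoms. A sum of $N$ randomly chosen, randomly signed atoms has, in expectation, maximal correlation $O(M\sqrt{N\log m})$ with the other atoms. This is just the union bound. We prove that this correlation stays small throughout the range (1.1), however large $m$ is. In particular, when signs are random and amplitudes are comparable, thresholding finds the correct support under small noise.

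The reason is that a very large incoherent dictionary cannot have many inner products close to $M$, unless they come from components of length $O(\sqrt M)$. Those components are harmless. Once they are removed, the remaining inner products are typically small enough to pay for the union bound.

### 1.5 Contents

Section 2 states the main results and derives stability from the interference estimate. Sections 3–5 prove that estimate. Section 6 gives the lower bounds, and Section 7 discusses earlier work. The Appendix states the standard inequalities (A1)–(A5) that we use.

## 2 Stability Using $(P_{1,\delta})$

### 2.1 Stability Result

We write $v_S$ for the restriction of a vector $v$ to an index set $S$.

**Theorem 2.1** *There is an absolute constant $c>0$ with the following property. Let $\mathbf\Phi$ be a real dictionary of $m$ unit vectors with coherence at most $M\le1/2$, and let*
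$$1\le N\le c\,\min\{m,\ 1/(M^2L)\}. \tag{2.1}$$
*Then all but a fraction $2e^{-\sqrt N/22}$ of the sets $S\subset\{1,\dots,m\}$ of size $N$ satisfy the following.*

(a) *For every $v\in\mathbb R^m$,*
$$\|v_S\|_1\le\tfrac14\|v\|_1+50\sqrt N\,\|\mathbf\Phi v\|_2 . \tag{2.2}$$

(b) *For every $\alpha_0\in\mathbb R^m$ and every $z$ with $\|z\|_2\le\epsilon\le\delta$,*
$$\|\hat\alpha-\alpha_0\|_1\le4\|(\alpha_0)_{S^c}\|_1+200\sqrt N(\epsilon+\delta).$$

(c) *If moreover $\alpha_0$ is supported in $S$, then*
$$\|\hat\alpha-\alpha_0\|_2\le200\sqrt{1+MN}\,(\epsilon+\delta).$$
*In particular, recovery is exact when $\epsilon=\delta=0$.*

To state the interference estimate, let $i_1,i_2,\dots$ be uniform indices in $\{1,\dots,m\}$ and $\sigma_1,\sigma_2,\dots$ uniform signs, all independent. Define
$$\Omega_N=\max_{1\le j\le m}\Big|\sum_{a=1}^N\sigma_aH(j,i_a)\Big| .$$

**Theorem 2.2** *For every $\eta>0$ there is $c(\eta)>0$ such that, in every real dictionary of unit vectors with coherence at most $M\le1/2$,*
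$$E\,\Omega_N\le\eta\qquad\text{whenever}\qquad N\le c(\eta)/(M^2L).$$

**Proof of Theorem 2.1, given Theorem 2.2.** Let
$$V=\{v:\ \|v\|_1\le1,\ \|\mathbf\Phi v\|_2\le1/(50\sqrt N)\}.$$
Inequality (2.2) is homogeneous, and it is trivial for $v\notin V$ with $\|v\|_1=1$. So (a) holds as soon as $\sup_V\|v_S\|_1\le1/4$.

Let $S$ consist of the first $N$ distinct values among $i_1,i_2,\dots$. It is a uniform set of size $N$. Let $\mathcal D$ be the event that these values all occur within the first $2N$ draws. By symmetry, $\mathcal D$ is independent of $S$. The expected number of repetitions in $2N$ draws is at most $2N^2/m$, so $P(\mathcal D)\ge1-2N/m\ge1/2$. Hence the fraction of sets violating (a) is at most $2P(\Gamma>1/4)$, where
$$\Gamma=\sup_{v\in V}\sum_{a=1}^{2N}|v(i_a)| .$$

Put $\xi=\sum_{a\le2N}\sigma_ae_{i_a}$, where the $e_i$ are the coordinate vectors. Symmetrization and contraction (A3) give
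$$E\Gamma\le\frac{2N}m+2E\sup_{v\in V}\langle\xi,v\rangle .$$
Now $\langle\xi,v\rangle=\langle\mathbf\Phi\xi,\mathbf\Phi v\rangle-\langle\mathbf H\xi,v\rangle$ and $E\|\mathbf\Phi\xi\|_2^2=2N$. For small $c$, Theorem 2.2 therefore yields
$$E\Gamma\le\frac{2N}m+\frac{2\sqrt2}{50}+2E\Omega_{2N}\le\frac18 .$$
For $v\in V$ we have $|v(i)|\le\|\mathbf\Phi v\|_2+M\|v\|_1\le1/\sqrt N$. Applying (A4) to $\sqrt N\,\Gamma$ with $u=\sqrt N/8$ gives $P(\Gamma>1/4)\le e^{-3\sqrt N/64}\le e^{-\sqrt N/22}$. This proves (a).

For (b), put $w=\hat\alpha-\alpha_0$, so that $\|\mathbf\Phi w\|_2\le\epsilon+\delta$. Since $\alpha_0$ is feasible, $\|\hat\alpha\|_1\le\|\alpha_0\|_1$, and hence $\|w\|_1\le2\|w_S\|_1+2\|(\alpha_0)_{S^c}\|_1$. Inserting (2.2) gives (b). Claim (c) follows from (b) and $\|w\|_2^2\le\|\mathbf\Phi w\|_2^2+M\|w\|_1^2$. □

### 2.2 Interpretation of the Stability Result

- When $N\le1/(4M)$ there are no exceptional supports. Indeed, $\|v_S\|_1\le NM\|v\|_1+\sqrt{N(1+NM)}\,\|\mathbf\Phi v\|_2$ for every $S$. So the exceptional fraction tends to zero as $M\to0$, uniformly over the range (2.1).
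- The stability coefficient in (c) is bounded in the range covered by [9]. Over the whole range (2.1) it is $O(N^{1/4})$.
- Claim (b) also covers coefficient vectors that are only approximately supported in $S$.

### 2.3 Getting the Correct Support

**Corollary 2.3** *Fix $\kappa\ge1$ and $\eta>0$, and assume (2.1) with a sufficiently small $c=c(\kappa,\eta)$. Let $\alpha_0$ have a uniformly random support $S$ of size $N$, amplitudes in $[A,\kappa A]$ determined by $S$, and independent uniform signs. Then with probability at least $1-\eta$, for every $z$ with $\|z\|_2<A/4$,*
$$S=\{j:\ |\langle y,\phi_j\rangle|>A/2\}.$$

**Proof.** Generate $S$ as above, giving each index the sign of its first occurrence. Since $P(\mathcal D)\ge1/2$, the last part of (A3) gives $E\|\mathbf H\alpha_0\|_\infty\le2\kappa A\,E\Omega_{2N}\le\eta A/4$. So $\|\mathbf H\alpha_0\|_\infty\le A/4$ with probability at least $1-\eta$. The claim follows from $\mathbf\Phi^Ty=\alpha_0+\mathbf H\alpha_0+\mathbf\Phi^Tz$. □

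## 3 Sums of Random Atoms

We prove Theorem 2.2 in three stages. This section bounds sums of random vectors in terms of an exponential moment of their inner products. Section 4 makes that moment small by moving each atom slightly. Section 5 passes from averages over atoms to the maximum.

### 3.1 Choice of Parameters

The usual maximal inequality for subgaussian variables gives $E\Omega_N\le M\sqrt{2N\log(2m)}$. This proves Theorem 2.2 when $m\le M^{-64}$. If $M$ exceeds some fixed $M_0(\eta)>0$, a small $c(\eta)$ makes the theorem vacuous. So we may assume that $m\ge M^{-64}$ and that $M$ is small.

Let $\theta\in(0,1/4]$ be a small number, to be chosen in terms of $\eta$. The letters $C,C_1,C_2,\dots$ denote absolute constants, which *do not depend on $\theta$*. Choose a power of two $T$ with $\theta/2\le ML\sqrt T\le\theta$, and set
$$s=\frac{\log m}4,\qquad k=\Big\lfloor\frac{\log m}{8L}\Big\rfloor,\qquad\rho^2=\frac k{s\sqrt T},\qquad R=\rho\sqrt{MT}. \tag{3.1}$$
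Then $k\ge8$ and $M^{-2k}\le m^{1/4}$. Substitution gives
$$\frac1{4L}\le\frac ks\le\frac1{2L},\qquad M\le\rho^2\le\frac M\theta,\qquad M\sqrt T\le R\le2\sqrt\theta\,\frac ks . \tag{3.2}$$
Once $M$ is small enough in terms of $\theta$, we also have
$$L\ge32,\qquad T\le m^{1/32},\qquad2m^{-1/2}\le\rho\le\frac1{40L},\qquad16\,Tm^{-1/2}\le(8L)^{-4}. \tag{3.3}$$

Let $\mathcal X=\{\pm\phi_1,\dots,\pm\phi_m\}$, and let $\mu$ be the uniform distribution on $\mathcal X$. All random vectors below take finitely many values, and a prime on a random object denotes an independent copy.

### 3.2 Tensor Powers

The kernel $K(u,v)=\langle u,v\rangle^{2r}$ is an inner product of tensor powers, so it is positive semidefinite. So is $K(u,v)=e^{s\langle u,v\rangle}$. For either kernel and independent $U,V$, the Cauchy–Schwarz inequality gives
$$\big(EK(U,V)\big)^2\le EK(U,U')\cdot EK(V,V'). \tag{3.4}$$

For $A\subset\mathcal X$ and an integer $r\ge1$, define the seminorm
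$$\|u\|_{A,r}=\Big(\frac1{|A|}\sum_{x\in A}\langle x,u\rangle^{2r}\Big)^{1/2r}.$$
We call $A$ *$r$-large* if $|A|\ge2M^{-2r}$.

**Lemma 3.1** *Let $A$ be $r$-large. Then $\|x\|_{A,r}\le2M$ for $x\in\mathcal X$, and every random vector $U$ satisfies*
$$E\|U\|_{A,r}^{2r}\le\sqrt2\,M^r\big(E\langle U,U'\rangle^{2r}\big)^{1/2}.$$
*In particular, $\|u\|_{A,r}\le2\sqrt M\,\|u\|_2$ for every $u\in\mathbb R^n$.*

**Proof.** For $x\in\mathcal X$, at most two elements of $A$ equal $\pm x$. Hence $\|x\|_{A,r}^{2r}\le M^{2r}+2/|A|\le2M^{2r}$. Now apply (3.4) with $V$ uniform on $A$. □

### 3.3 A Rotation Inequality

Let $Z:\mathcal X\to\mathbb R^n$ be odd, meaning that $Z(-x)=-Z(x)$. With $X\sim\mu$, define
$$g(u)=\log E\,e^{s\langle u,Z(X)\rangle},\qquad W=W(Z)=\log E\,e^{s\langle Z(X),Z(X')\rangle}.$$
The function $g$ is even. Both $g$ and $W$ are nonnegative, by Jensen's inequality.

The next lemma shows that the average of $g$ over a normalized sum obeys a bound that does not grow with the number of terms.

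**Lemma 3.2** *Let $\nu$ be a symmetric distribution on $\mathcal X$ with relative entropy $\mathrm{KL}(\nu\|\mu)\le I$. Let $t$ be a power of two, let $X_1,\dots,X_t$ be independent with law $\nu$, and put $U=\sum_{a\le t}Z(X_a)$. Then*
$$E\,g(U/\sqrt t)\le W+I .$$

**Proof.** Let $(h_{la})$ be a $t\times t$ Hadamard matrix, and put $Y_l=t^{-1/2}\sum_ah_{la}Z(X_a)$. By symmetry, each $Y_l$ has the law of $U/\sqrt t$. So (A1) gives
$$t\,Eg(U/\sqrt t)=E_{\nu^t}\sum_lg(Y_l)\le tI+\log E_{\mu^t}\exp\sum_lg(Y_l).$$
Regard $\mathbf Y=(Y_l)$ and $\mathbf Z=(Z(X_l))$ as vectors in $\mathbb R^{nt}$, now under $\mu^t$. The last expectation equals $Ee^{s\langle\mathbf Y,\mathbf Z'\rangle}$. Since $\mathbf Y$ is an orthogonal transform of $\mathbf Z$,
$$Ee^{s\langle\mathbf Y,\mathbf Y'\rangle}=Ee^{s\langle\mathbf Z,\mathbf Z'\rangle}=e^{tW}.$$
By (3.4), $Ee^{s\langle\mathbf Y,\mathbf Z'\rangle}\le e^{tW}$. □

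**Lemma 3.3** *In the setting of Lemma 3.2, suppose that*
$$t\le T,\qquad tW\le2k,\qquad tI\le k. \tag{3.5}$$
*Then there is an event $\mathcal G\subset\mathcal X^t$ with $\nu^t(\mathcal G)\ge0.99$ such that, for all $1\le r\le k$ and all $r$-large $A$,*
$$E\big[\|U\|_{A,r}^{2r}\,1_{\mathcal G}\big]\le(C_1R)^{2r}.$$

**Proof.** Let $\ell=\log(d\nu^t/d\mu^t)$. Under $\nu^t$ we have $E\ell\le k$ and $E\ell_-\le Ee^{-\ell}\le1$. With Lemma 3.2, this shows that the nonnegative variable $t\,g(U/\sqrt t)+\ell_+$ has mean at most $5k$. Let $\mathcal G$ be the event that it is at most $500k$.

On $\mathcal G$ we have $\nu^t\le e^{500k}\mu^t$. So for a fixed sample in $\mathcal G$, averaging over the independent copy gives
$$E'\Big[1_{\mathcal G}'\cosh\frac{s\langle U,U'\rangle}{\sqrt t}\Big]\le e^{500k}\,e^{t\,g(U/\sqrt t)}\le e^{1000k}.$$
Since $\cosh u\ge(u/2k)^{2k}$ and $k\sqrt t/s\le\rho^2T$, we obtain
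$$E\langle U1_{\mathcal G},U'1_{\mathcal G}'\rangle^{2k}\le(C\rho^2T)^{2k}.$$
By Jensen's inequality, the same bound holds with any $r\le k$ in place of $k$. Now apply Lemma 3.1 to $U1_{\mathcal G}$, and recall that $M\rho^2T=R^2$. □

We call an odd map $Z$ a *surrogate* if $\|Z(x)-x\|_2\le\rho$ for all $x\in\mathcal X$.

**Lemma 3.4** *Let $Z$ be a surrogate, and let $\nu$ be any distribution on $\mathcal X$ with $\mathrm{KL}(\nu\|\mu)\le I$. Let $t$ be a power of two satisfying (3.5), and define $U$ as before. Then for every $k$-large $A$,*
$$E\|U-EU\|_{A,k}\le C_2R .$$

**Proof.** At the cost of a factor 2, we may replace $U-EU$ by $\sum_a\sigma_aZ(X_a)=\sum_aZ(\sigma_aX_a)$. By convexity, symmetrizing $\nu$ does not increase its relative entropy. So we may assume that $\nu$ is symmetric.

By Lemma 3.3, $\|U\|_{A,k}$ has a median at most $2C_1R$. By Lemma 3.1 and (3.2), each summand has seminorm at most $2M+2\rho\sqrt M\le4\rho\sqrt M$. By (A2), the mean exceeds the median by at most $8\rho\sqrt{Mt}\le8R$. □

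## 4 A Surrogate Dictionary

For the atoms themselves, $W$ can be of order $sM$, which is too large for (3.5) with $t=T$. Moving each atom by at most $\rho$ removes the excess.

**Theorem 4.1** *If $\theta$ is smaller than a suitable absolute constant and (3.3) holds, then some surrogate satisfies $W(Z)\le2k/T$.*

The idea is to minimize $W$. If the minimum were large, then for many atoms $x$ we could bias the sampling slightly and obtain a sum strongly correlated with $x$. Minimality forces the mean of that sum to be short, so Section 3 shows that the sum correlates strongly with very few atoms. These two conclusions are incompatible.

### 4.1 The Optimality Condition

The surrogates form a compact set. Let $Z$ minimize $W$ over this set. For $x\in\mathcal X$, define a tilted distribution, its mean and its relative entropy by
$$\nu_x(x')=\mu(x')\,e^{s\langle Z(x),Z(x')\rangle-g(Z(x))},\qquad u_x=E_{\nu_x}Z,\qquad I_x=\mathrm{KL}(\nu_x\|\mu).$$
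Then $I_x=s\langle Z(x),u_x\rangle-g(Z(x))$.

Writing $z_i=Z(\phi_i)$, we have $e^W=m^{-2}\sum_{i,j}\cosh(s\langle z_i,z_j\rangle)$. Its gradient in $z_i$ is
$$2sm^{-2}\sum_j\sinh(s\langle z_i,z_j\rangle)\,z_j,$$
which is a positive multiple of $u_{\phi_i}$. By first-order optimality and symmetry, $Z(x)$ minimizes $\langle\cdot,u_x\rangle$ over the ball of radius $\rho$ about $x$. Thus $\langle Z(x),u_x\rangle=\langle x,u_x\rangle-\rho\|u_x\|_2$, and
$$D_x:=s\langle x,u_x\rangle=I_x+g(Z(x))+s\rho\|u_x\|_2 . \tag{4.1}$$
All three terms on the right are nonnegative.

We also need some crude bounds. For $x'\ne\pm x$,
$$|\langle x,Z(x')\rangle|\le2\rho,\qquad|\langle Z(x),Z(x')\rangle|\le4\rho. \tag{4.2}$$
Moreover $\|Z(x)\|_2^2\le2$ and $e^{2s}=\sqrt m$. Using (3.2) and (3.3), it follows that
$$\nu_x(\{\pm x\})\le m^{-1/2},\qquad e^{g(Z(x))}\le2m^\rho,\qquad D_x\le3s\rho\le k. \tag{4.3}$$

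### 4.2 Proof of Theorem 4.1

Suppose that $W>2k/T$.

*Step 1: many atoms have large, comparable $D_x$.* Let $A_0=\{x:\ g(Z(x))\ge W/2\}$. By (4.3),
$$e^W=Ee^{g(Z(X))}\le e^{W/2}+2m^\rho\mu(A_0).$$
Since $e^W-e^{W/2}\ge W/2\ge1/T$, we get $|A_0|\ge m^{1-\rho}/T$.

For $x\in A_0$ we have $k/T\le W/2\le D_x\le k$. So there is a power of two $t\in[1,T]$ with
$$k/2<tD_x\le k. \tag{4.4}$$
A single value of $t$ works for all $x$ in some set $A\subset A_0$ with
$$|A|\ge m^{1-\rho}/T^2\ge2m^{1/4}.$$
In particular, $A$ is $k$-large. Fix this $A$ and $t$, and regard $U=\sum_{a\le t}Z(X_a)$ as a function on $\mathcal X^t$. In Steps 2 and 3 we fix $x\in A$ and sample from $\nu_x^t$.

*Step 2: the sum is small in the seminorm.* By (4.1) and (4.4),
$$tI_x\le k,\qquad tW\le2k,\qquad\|EU\|_2=t\|u_x\|_2\le\frac k{s\rho}=\rho\sqrt T .$$
Lemma 3.1 gives $\|EU\|_{A,k}\le2R$. Lemma 3.4 then gives $E\|U\|_{A,k}\le(C_2+2)R$. With $C_3=288(C_2+2)$, Markov's inequality yields
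$$\nu_x^t\big(\|U\|_{A,k}>C_3R\big)\le1/288. \tag{4.5}$$

*Step 3: the sum correlates with $x$.* Let $\tau=E\langle x,U\rangle=tD_x/s$. Then $\tau\ge k/(2s)\ge1/(8L)$. The centered variables
$$\zeta_a=\langle x,Z(X_a)\rangle-D_x/s$$
satisfy $|\zeta_a|\le5\rho\le\tau$ unless $X_a=\pm x$, and always satisfy $|\zeta_a|\le2$. Put $b=tE\zeta_1^2$. By (4.3) and (3.3),
$$E\Big(\sum_a\zeta_a\Big)^4\le3b^2+\tau^2b+16tm^{-1/2}\le3(b+\tau^2)^2 .$$
Since $E\langle x,U\rangle^2=b+\tau^2$, the $L^4$ norm of $\langle x,U\rangle$ is at most three times its $L^2$ norm. By (A5),
$$\nu_x^t\big(|\langle x,U\rangle|\ge k/(4s)\big)\ge1/144. \tag{4.6}$$

*Step 4: return to unbiased sampling.* Define
$$\mathcal E_x=\big\{\|U\|_{A,k}\le C_3R,\ \ |\langle x,U\rangle|\ge k/(4s)\big\}\subset\mathcal X^t .$$
By (4.5) and (4.6), $\nu_x^t(\mathcal E_x)\ge1/288$. Also $\mathrm{KL}(\nu_x^t\|\mu^t)\le k$. So (A1) gives
$$\mu^t(\mathcal E_x)\ge e^{-576k}\qquad\text{for every }x\in A. \tag{4.7}$$

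Now fix a point of $\mathcal X^t$. By the definition of $\|\cdot\|_{A,k}$ and (3.2), the fraction of $x\in A$ for which this point lies in $\mathcal E_x$ is at most
$$(4C_3Rs/k)^{2k}\le(8C_3\sqrt\theta)^{2k}.$$
Averaging over $\mu^t$ contradicts (4.7) when $8C_3\sqrt\theta<e^{-288}$. □

## 5 Bounding the Interference

We now complete the proof of Theorem 2.2.

### 5.1 A Single Block

Take $Z$ from Theorem 4.1. Consider a block of $T$ independent signed atoms $X_a=\sigma_a\phi_{i_a}$, and write
$$Y=\sum_{a\le T}X_a=U+\sum_{a\le T}\big(X_a-Z(X_a)\big).$$
Lemma 3.3 applies to $U$ with $\nu=\mu$, $I=0$ and $t=T$.

The last sum has independent centered terms of length at most $\rho$. With probability at least $0.99$ its length is at most $10\rho\sqrt T$. In that case its seminorm is at most $20R$, by Lemma 3.1. Hence there are an event $\mathcal G$ of probability at least $0.98$ and a constant $C_4\ge1$ such that
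$$E\big[\|Y\|_{A,r}^{2r}1_{\mathcal G}\big]\le(C_4R)^{2r} \tag{5.1}$$
for all $1\le r\le k$ and all $r$-large $A$.

Call the block *regular* if $\mathcal G$ occurs. Put $\Lambda=e^{64}C_4$, and say that the block *excites* the index $j$ if
$$\Big|\sum_{a\le T}\sigma_aH(j,i_a)\Big|\ge\Lambda R .$$
Let $p_j$ be the probability that the block is regular and excites $j$. Number the atoms so that $p_1\ge p_2\ge\cdots$.

**Lemma 5.1** *For every $j$, $\ p_j\le2e^{-64}j^{-4/L}$.*

**Proof.** Let $r=\lfloor\log j/(8L)\rfloor\le k$. If $r=0$, Chebyshev's inequality and (3.2) give
$$p_j\le TM^2/(\Lambda R)^2\le e^{-128},$$
which suffices.

If $r\ge1$, then $A=\{\phi_1,\dots,\phi_j\}$ is $r$-large. For each $i$, the sum $\sum_a\sigma_aH(i,i_a)$ equals $\langle\phi_i,Y\rangle$ unless $i$ is drawn. That has probability at most $T/m\le m^{-1/2}\le e^{-4Lk}\le e^{-128r}$. So (5.1) gives
$$p_j\le\frac1j\sum_{i\le j}p_i\le(C_4/\Lambda)^{2r}+e^{-128r}=2e^{-128r}.$$
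Finally, $128r\ge64+32(r+1)\ge64+4\log j/L$. □

### 5.2 Proof of Theorem 2.2

Take $Q=\lceil L\rceil$ independent blocks. By Lemma 5.1, the probability that some index is excited by at least $Q/2$ regular blocks is at most
$$\sum_j2^Qp_j^{Q/2}\le(8e^{-64})^{Q/2}\sum_jj^{-2}\le0.01. \tag{5.2}$$

Let $\mathcal E$ be the event that $\Omega_{QT}\ge2Q\Lambda R$, and let $j^*$ be the least index attaining the maximum in $\Omega_{QT}$. Both depend only on the multiset of signed atoms drawn.

Given that multiset, each block is a sample of size $T$ without replacement. On $\mathcal E$, its contribution to the sum for $j^*$ has mean of modulus at least $2\Lambda R$ and variance at most $TM^2\le R^2$. So it fails to excite $j^*$ with conditional probability at most $\Lambda^{-2}\le0.01$.

Call a block *exceptional* if it is not regular, or if $\mathcal E$ occurs and the block fails to excite $j^*$. Each block is exceptional with probability at most $0.03$. Hence more than half of the blocks are exceptional with probability at most $0.06$. Together with (5.2), this gives $P(\mathcal E)\le0.07$.

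Thus $\Omega_{QT}$ has a median at most $2Q\Lambda R$. By (3.2), $QR\le2\sqrt\theta$, so (A2) gives
$$E\Omega_{QT}\le2Q\Lambda R+2M\sqrt{QT}\le C\sqrt\theta .$$
Choose $\theta$ small enough for Theorem 4.1, and so that $C\sqrt\theta\le\eta$. By (A3), $E\Omega_N$ is nondecreasing in $N$. Since $QT\ge\theta^2/(4M^2L)$, the theorem follows. □

## 6 Is Any Pessimism Left?

### 6.1 The Sparsity Threshold

A packing argument shows that the range (2.1) is of optimal order, even if $(P_{1,\delta})$ is replaced by an arbitrary decoder.

**Theorem 6.1** *Let $K\ge1$, $\epsilon>0$ and $1\le N\le m$. Suppose that a map $\Delta:\mathbb R^n\to\mathbb R^m$ satisfies*
$$\|\Delta(\mathbf\Phi\alpha+z)-\alpha\|_1\le K\sqrt N\,\epsilon$$
*for all $\|z\|_2\le\epsilon$ and all $\alpha$ supported in $S$, for at least half of the sets $S$ of size $N$. Then $N\le n$ and*
$$\Big(\frac m{4N}\Big)^{N/2}\le2(1+2K)^n. \tag{6.1}$$
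*For each $M\le1/4$ there is a dictionary with coherence at most $M$ and $m\ge M^{-3}$ in which this forces*
$$N\le\frac{C\log(1+2K)}{M^2\log(1/M)} .$$

**Proof.** The atoms of an admissible $S$ must be linearly independent, so $N\le n$.

A random set of size $N$ meets a given one in at least $N/2$ points with probability at most $2^N(N/m)^{N/2}$. So we can greedily choose at least $\frac12(m/4N)^{N/2}$ admissible sets whose pairwise intersections are smaller than $N/2$.

On each chosen set, take a vector $\alpha$ with entries $\pm2K\epsilon/\sqrt N$. By averaging over the signs, we can arrange that $\|\mathbf\Phi\alpha\|_2\le2K\epsilon$. Any two of these vectors are more than $2K\sqrt N\epsilon$ apart in $\ell^1$. Their images must then be more than $2\epsilon$ apart, since otherwise the midpoint would be valid data for both. Comparing volumes gives (6.1).

For the example we use DeVore's dictionary [7]. Choose a prime $q\in[2/M,4/M]$. Take as atoms the normalized indicators of the graphs of all polynomials of degree at most 2 over $\mathbb F_q$. Then $n=q^2$, $m=q^3$, and the coherence is at most $2/q\le M$. Since $m/(4N)\ge q/4\ge M^{-1/2}$, the claim follows from (6.1). □

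### 6.2 The Stability Coefficient

**Theorem 6.2** *Let $M\le1/2$ and $N\ge2/M$. For every large $m$ there is a dictionary with coherence at most $M$ with the following property. On a fraction at least $1-2N/(Mm)$ of the supports of size $N$, some $\alpha_0$ and some $z$ with $\|z\|_2=\epsilon=\delta>0$ give*
$$\|\hat\alpha-\alpha_0\|_2\ge\tfrac15\sqrt{MN}\,\epsilon .$$

**Proof.** Let $q=\lceil1/M\rceil+1\le2/M$. Take a cluster of $q$ unit vectors with common inner product $-(1-q/N)/(q-1)$. Its Gram matrix has least eigenvalue $q/N>0$. Add $m-q$ orthonormal atoms orthogonal to the cluster. The normalized sum $e$ of the cluster has inner product $N^{-1/2}$ with each cluster atom.

Let $S$ avoid the cluster. Put $\alpha_0=\epsilon1_S$, $z=\epsilon e$, and $e'=N^{-1/2}\sum_{i\in S}\phi_i$. The vector $h=\sqrt N(e+e')$ satisfies $\|\mathbf\Phi^Th\|_\infty=1$. So every feasible $\alpha$ obeys
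$$\|\alpha\|_1\ge\langle h,\mathbf\Phi\alpha\rangle\ge\langle h,y\rangle-\epsilon\|h\|_2 .$$
Equality requires $y-\mathbf\Phi\alpha=\epsilon(e+e')/\sqrt2$. The unique $\alpha$ with this residual is nonnegative and is supported on $S$ and the cluster, so it attains equality and equals $\hat\alpha$. Its cluster part has $\ell^2$ norm $(1-2^{-1/2})\sqrt{N/q}\,\epsilon\ge\frac15\sqrt{MN}\,\epsilon$. □

## 7 Comparison to Other Work

### 7.1 Random Supports

Candès and Romberg [5] proved recovery of random representations, beyond the worst-case threshold, in pairs of bases. Tropp [17] treated general dictionaries under the two conditions described in Section 1.2. Barg, Mazumdar and Wang [2] gave conditions involving mean square coherence. Schnass and Vandergheynst [15] analyzed thresholding with random signs, using a union bound over all atoms.

Candès and Plan [4] assume random signs, $M\lesssim1/\log m$ and $N\lesssim m/(\|\mathbf\Phi\|^2\log m)$. For tight frames satisfying their coherence condition, their range can exceed ours, because they use spectral information. Stability bounds derived from a single dual certificate generally carry a factor $\sqrt N$ in $\ell^2$ [10, Chapter 4], where we obtain $\sqrt{1+MN}$.

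Recent work removes logarithms for special systems with $m$ proportional to $n$. Chen et al. [6] recover all vectors on a random support of linear size, for randomly subsampled unitary matrices with uniformly small entries. The preprint [19] obtains the Gaussian phase transition for classes of incoherent tight frames.

The contribution of Theorem 2.1 is that it needs no assumption on the spectrum or structure of the dictionary, and no upper bound on its size. The new ingredient is Theorem 2.2. The passage from random signs to all coefficient vectors uses symmetrization and contraction, a standard device that appears, for instance, in Talagrand's work on subspaces of $L_1$ [16]. The packing argument in Theorem 6.1 is also standard; compare [8].

### 7.2 The Size of Incoherent Systems

Using tensor powers, as Welch [18] had done, Alon [1] proved a bound which for $m\ge M^{-3}$ reads
$$n\ \gtrsim\ \frac{\log m}{M^2\log(1/M)} . \tag{7.1}$$
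See also Nelson and Temlyakov [14]. Our choice of $k$ and our use of tensor powers come from that argument. For small $M$, combining Theorem 2.1 with (6.1) gives back (7.1). So the theorem strengthens Alon's dimension bound to a statement about stable recovery.

Rotating independent copies, as we do in Lemma 3.2, is a familiar step in proofs of Gaussian extremality, such as those of Lieb [13] and of Geng and Nair [11].

### 7.3 Domain of Applicability

Our proofs give an extremely small value of $c$. The results identify the order of the threshold and have no numerical content at practical sizes. They concern real dictionaries and uniformly distributed supports. The optimality in Theorem 6.1 is for stable recovery and for the worst dictionary of a given coherence; particular dictionaries can do better.

## Appendix: Standard Inequalities

The following facts can be found in [3, 12].

**(A1)** For distributions $P,Q$ on a finite set, $E_Pf\le\mathrm{KL}(P\|Q)+\log E_Qe^f$. In particular, every event $\mathcal E$ satisfies
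$$P(\mathcal E)\log(1/Q(\mathcal E))\le\mathrm{KL}(P\|Q)+\log2 .$$

**(A2)** Suppose a function of $t$ independent variables changes by at most $b$ when one variable changes. Then its variance is at most $tb^2$, so its mean is within $b\sqrt t$ of any median.

**(A3)** For a bounded set $V\subset\mathbb R^m$, independent random indices $i_a$, and independent uniform signs $\sigma_a$,
$$E\sup_V\sum_a\big(|v(i_a)|-E|v(i_a)|\big)\le2E\sup_V\sum_a\sigma_a|v(i_a)|\le2E\sup_V\sum_a\sigma_av(i_a).$$
Also, for fixed vectors $u_a$ in a normed space and scalars $|b_a|\le1$,
$$E\Big\|\sum_a\sigma_ab_au_a\Big\|\le E\Big\|\sum_a\sigma_au_a\Big\| .$$

**(A4)** Let $F=\sup_f\sum_af(X_a)$, where the $X_a$ are independent and the functions $f$ take values in $[0,1]$. Then $F$ is self-bounding, and for $u>0$,
$$P(F\ge EF+u)\le\exp\Big(-\frac{u^2}{2EF+2u/3}\Big).$$

**(A5)** (Paley–Zygmund) If $0<EY^4<\infty$, then
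$$P\big(Y^2\ge\tfrac14EY^2\big)\ge\frac9{16}\,\frac{(EY^2)^2}{EY^4}.$$
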